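# Sharp root conditions for stability and hidden seasonal unit roots under periodic variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a periodic autoregression, seasonal unit root hypotheses concern the roots of each season's filter, while the long-run behavior of the series depends on the roots of the annual transition matrix. This paper finds sharp relations between the two for real scalar filters of any order. Suppose the inverse roots of every season have moduli at most $r_1,\dots,r_p$. Then the largest growth rate per observation that periodic, or arbitrary, variation can produce is the solution $\varrho$ of $\sum_j\arctan(r_j/\varrho)=\pi/4$. All such models of a given even period are stable if and only if $\sum_j\arctan r_j<\pi/4$. The same inequality decides whether a unit root can be hidden when the roots lie on both sides of the unit circle. For persistent series, let each season have one more inverse root, lying in $[a,b]$ with $0<a<b$. The growth rate stays in $[a,b]$ for all periods and all variations if and only if $\sum_j r_j\le a/2$. These results are applied to quarterly data with periodic ARMA noise whose innovations are iid with four moments. For $\max_j r_j<1$, the HEGY tests with fixed critical values are all consistent over the class if and only if the arctangent inequality holds. Hence the consistency conjectured by Zou and Politis fails if one assumes only that every season's filter has its zeros outside the unit circle.

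## 1. Introduction

Many seasonal time series are modeled by autoregressions whose coefficients change with the season:

$$\alpha_\tau(L)Y_\tau=V_\tau,\qquad \alpha_{\tau+S}=\alpha_\tau. \tag{1.1}$$

Ghysels, Hall and Lee [11] and Zou and Politis [24] carry the seasonal unit root hypotheses of Hylleberg et al. [14] (HEGY) over to this model season by season. Under a null hypothesis, every filter $\alpha_\tau$ vanishes at $1$, at $-1$, or at $\pm i$. Zou and Politis derive the null distributions of the HEGY statistics and propose bootstrap tests. They assume that the remaining zeros of each filter lie outside the unit circle, regard the corresponding part of the series as stationary, and conjecture on this basis that the tests are consistent.

The nonstationary components of (1.1), however, are determined by the product of the companion matrices over one year; see Boswijk and Franses [3]. Stable matrices can have an unstable product, as is familiar from Markov-switching models [10]. Periodic variation can therefore create a stochastic trend that is invisible in every single season.

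What, then, do the roots of the individual seasons say about the series? The available answers are partial.

- Stability of each filter suffices when the coefficients move slowly [17], but seasonal coefficients can jump at every observation.
- Stability holds when the absolute lag coefficients of each filter sum to less than one [4]. This condition is only sufficient, and it excludes many persistent series.
- Stability under arbitrary variation is governed by the joint spectral radius [16, 19], which is hard even to approximate for general sets of matrices [21].

We know of no necessary and sufficient condition on the moduli of the roots for a general order.

This paper gives such a condition. If the inverse roots of each season are bounded in modulus by $r_1,\dots,r_p$, then every periodic variation is stable exactly when

$$\sum_{j=1}^p\arctan r_j<\frac{\pi}{4}. \tag{1.2}$$

We also obtain the exact worst-case growth rate, sharp bounds on all products of leading annual roots, and a version for roots on both sides of the unit circle. For $p\ge2$, the model on the boundary of (1.2) that has a unit root is unique up to a time shift. Its stochastic trend has frequency $\pi/2$, the frequency of the quarterly roots $\pm i$.

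A second theorem treats the situation of most interest in unit root testing, where each season has one large real root. The growth rate of the series is bracketed by the range of this root exactly when the bounds on the other roots sum to at most half of the lower end of that range. Finally, we show that (1.2) is the exact condition for the conjectured consistency of the HEGY tests.

The proofs combine several classical ideas. The constant $\pi/4$ is that of Schoenberg [20], who showed that an entire function of exponential type below $\pi/4$ is zero if it and each of its derivatives vanish somewhere in $[-1,1]$. Theorem 3.1 is a finite-order counterpart of his result. We use the convex hull argument of Fam and Meditch [8], a discrete Wirtinger inequality in the spirit of [9], and Hermite's quadratic form, whose link with Lyapunov functions is classical [18]. For switching between the two extreme filters alone, the sufficiency of (1.2) follows from the circle criterion [22]. The main step here is to show that one quadratic form controls the whole class with no loss.

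The paper is organized as follows. Section 2 introduces the model. Section 3 treats bounds on the moduli of the roots, and Section 4 treats a dominant real root. Section 5 turns to the HEGY tests, and Section 6 concludes. The proofs are in the Appendix.

## 2. Periodically varying autoregressions

Let $Y_\tau=0$ for $\tau\le0$, and let $\alpha_\tau(L)Y_\tau=V_\tau$ for $\tau\ge1$, where

$$\alpha_\tau(z)=1-\sum_{j=1}^p\alpha_{j,\tau}z^j=\prod_{j=1}^p(1-\lambda_{j,\tau}z)$$

has real coefficients. We call the $\lambda_{j,\tau}$ the *frozen roots*. They are the reciprocals of the zeros of $\alpha_\tau$, and they may be complex or zero. In an expression such as $\alpha_\tau(L)y_u$, the lag operator acts on $y$ only.

Let $A(\alpha)$ be the companion matrix of $\alpha$. It maps the state $\mathbf y_{\tau-1}$ to $\mathbf y_\tau=(y_\tau,\dots,y_{\tau-p+1})'$ when $\alpha(L)y_\tau=0$. Define the impulse responses $\psi_{\tau,u}$ by $Y_\tau=\sum_{u=1}^\tau\psi_{\tau,u}V_u$.

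When the filters have period $S$, the eigenvalues of $M=A(\alpha_S)\cdots A(\alpha_1)$ are the *annual roots*. We denote them by $\nu_1,\dots,\nu_p$, in decreasing order of modulus. The responses to impulses at $p$ consecutive dates span the state space, so

$$|\nu_1|^{1/S}=\max_u\limsup_{h\to\infty}|\psi_{u+h,u}|^{1/h}. \tag{2.1}$$

This number is the growth rate per observation. The model is *stable* if $|\nu_1|<1$.

For positive numbers $r=(r_1,\dots,r_p)$, let $\mathcal A(r)$ be the set of real polynomials $\prod_j(1-\lambda_jz)$ whose roots can be labeled so that $|\lambda_j|\le r_j$ for all $j$. Put

$$R=\sum_{j=1}^p r_j,\qquad P(z)=\prod_{j=1}^p(1+r_jz).$$

The *alternating model* has the filters $\alpha_\tau(z)=P((-1)^\tau z)$. Define $\varrho_1>\dots>\varrho_p>0$ by

$$\sum_{j=1}^p\arctan\frac{r_j}{\varrho_m}=\frac{(2m-1)\pi}{4},\qquad m=1,\dots,p, \tag{2.2}$$

and write $\varrho=\varrho_1$. Then (1.2) says that $\varrho<1$. Since $r_j\le\varrho$, and $\pi x/4\le\arctan x\le x$ on $[0,1]$,

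$$R\le\varrho\le4R/\pi. \tag{2.3}$$

## 3. Bounds on the moduli of the roots

### 3.1 The exact growth rate

**Theorem 3.1.** *Let $\alpha_\tau\in\mathcal A(r)$ for all $\tau$.*

*(a) There is a Euclidean norm, depending only on $r$, in which $\|A(\alpha)\|\le\varrho$ for all $\alpha\in\mathcal A(r)$. Whether or not the filters are periodic,*

$$|\psi_{\tau+h,\tau}|\le2\varrho^h,\qquad h\ge0.$$

*(b) If the filters have period $S$, then*

$$|\nu_1\cdots\nu_m|\le(\varrho_1\cdots\varrho_m)^S,\qquad m=1,\dots,p.$$

*(c) For even $S$, the alternating model has annual roots $(-\varrho_m^2)^{S/2}$, $m=1,\dots,p$. It attains all the bounds in (b) at once.*

*In particular, $\{A(\alpha):\alpha\in\mathcal A(r)\}$ has joint spectral radius $\varrho$. For each even $S$, all models of period $S$ in $\mathcal A(r)$ are stable if and only if (1.2) holds.*

**Remark 3.1.** With constant coefficients, the worst growth rate is $\max_jr_j$. By (2.3), periodic variation replaces this maximum by the sum of the $r_j$, up to a factor between $1$ and $4/\pi$. For a common bound $r$ we have $\varrho=r\cot(\pi/4p)$, which gives the following critical radii.

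| $p$ | 1 | 2 | 3 | 4 | 12 |
|---|---|---|---|---|---|
| $\tan(\pi/4p)$ | 1 | 0.414 | 0.268 | 0.199 | 0.066 |

For example, alternating between $(1+0.2L)^4$ and $(1-0.2L)^4$ is explosive. Quarterly filters of order four with frozen roots in the closed unit disc can multiply the series by $\cot^4(\pi/16)\approx639$ per year.

**Remark 3.2.** The coefficient condition of [4] holds throughout $\mathcal A(r)$ exactly when $\prod_j(1+r_j)<2$. This agrees with (1.2) for $p\le2$ and is strictly more restrictive for $p\ge3$. For a common bound and large $p$, the two conditions allow $pr$ to approach $\log2$ and $\pi/4$, respectively.

**Remark 3.3.** Part (b) limits the number of hidden trends. If $m$ annual roots have modulus at least one, then $\varrho_1\cdots\varrho_m\ge1$. For $p=4$ and a common bound, two such roots require $r>0.36$.

**Remark 3.4.** Under a seasonal unit root hypothesis, $\alpha_\tau=\phi_\tau\delta$ for a divisor $\delta$ of $1-z^S$, and $\delta(L)Y_\tau$ follows the filters $\phi_\tau$. Suppose $S$ is even and $\phi_\tau\in\mathcal A(r)$. Differencing by $\delta(L)$ is then guaranteed to leave a stable model exactly when (1.2) holds.

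**Remark 3.5.** Part (a) holds path by path. Therefore

$$|Y_\tau|\le2\sum_{h<\tau}\varrho^h|V_{\tau-h}|$$

also when the filters are selected by a hidden Markov chain or by past values of the series, as in threshold models.

There is no vector analogue. The matrix $\left(\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right)$ and its transpose have only zero roots, yet their product has the root $4$.

### 3.2 The first hidden unit root

**Theorem 3.2.** *Let $p\ge2$ and $\sum_j\arctan r_j=\pi/4$. Every periodic model in $\mathcal A(r)$ is stable, except for the alternating model and its shift by one date. These two have exactly one annual root on the unit circle. The corresponding solution of $\alpha_\tau(L)y_\tau=0$ repeats the pattern $(1,1,-1,-1)$.*

**Remark 3.6.** This pattern is annihilated by $1+L^2$. As the root bounds are relaxed, the first stochastic trend to appear is therefore always at frequency $\pi/2$, whatever the even period of the data.

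### 3.3 Roots on both sides of the unit circle

Roots on both sides of the circle occur in mixed causal-noncausal seasonal models [5]. Let $0\le d\le p$ and $0<r_j<1$. Let $\mathcal A_d(r)$ be the set of real polynomials $\prod_j(1-\lambda_jz)$ with

$$|\lambda_j|\ge1/r_j\quad(j\le d),\qquad|\lambda_j|\le r_j\quad(j>d).$$

**Theorem 3.3.** *If (1.2) holds, every periodic model in $\mathcal A_d(r)$ has exactly $d$ annual roots outside the unit circle and $p-d$ inside it. If (1.2) fails, then for every even $S$ some model of period $S$ in $\mathcal A_d(r)$ has an annual root on the unit circle.*

## 4. A dominant real root

Theorem 3.1 allows each root to change its sign. In a persistent series the largest root usually keeps its sign, and much more room is then left for the other roots. Consider filters of order $p+1$,

$$\alpha_\tau(z)=(1-\lambda_\tau z)\phi_\tau(z),\qquad\lambda_\tau\in[a,b],\quad\phi_\tau\in\mathcal A(r), \tag{4.1}$$

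where $0<a<b$.

**Theorem 4.1.** *(a) Suppose $R\le a/2$. For every sequence of filters (4.1), the impulse responses are nondecreasing in each $\lambda_u$, and*

$$(1-2R/a)\,a^h\le\psi_{\tau+h,\tau}\le6\,b^h,\qquad h\ge0.$$

*If the filters have period $S$, then $a^S\le|\nu_1|\le b^S$.*

*(b) If $R>a/2$, then for every sufficiently large $S$ some model (4.1) of period $S$ has $|\nu_1|<a^S$. If $R>b/2$, then for every sufficiently large $S$ some such model has $|\nu_1|>b^S$, although all $\lambda_\tau<b$.*

Thus the growth rate lies in $[a,b]$ for all periodic models if and only if $R\le a/2$. Replacing $z$ by $-z$ gives the same result for a dominant negative root.

**Remark 4.1.** Part (a) shows, for instance, that the model is stable if the dominant root moves arbitrarily in $[0.6,0.99]$ and $R\le0.3$. By contrast, the coefficient condition of [4] holds throughout (4.1) only if $(1+b)\prod_j(1+r_j)<2$, which forces $R\to0$ as $b\to1$. Earlier results that bracket growth rates by frozen roots come from disconjugacy theory [13, 15]. They concern roots that are all real and confined to separate intervals. Here the small roots may be complex and may cross each other.

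**Remark 4.2.** Take $b=1$. In the HEGY parametrization, a root below one in season $s$ corresponds to a negative coefficient $\pi_{1,s}$. When $R>1/2$, part (b) shows that all these coefficients can be negative while the series is explosive. Long periods are needed only to approach the constant $1/2$. For quarterly data and $p=1$, the construction already works for $0.55\le r_1<1$.

**Remark 4.3.** No such result holds at $\pm i$, even when there are no other roots. For $\rho$ slightly below one, the filters $1\pm(1-\rho^2)z+\rho^2z^2$ have frozen roots of modulus $\rho$ that tend to $\pm i$ as $\rho\to1$. Used alternately, they annihilate the pattern $(1,1,-1,-1)$, so the model has an exact annual unit root.

## 5. Power of the HEGY tests

Let $S=4$, and suppose $Y_1,\dots,Y_n$ are observed. The hypotheses $H_0^1$, $H_0^2$ and $H_0^{3,4}$ state that all four filters vanish at $1$, at $-1$, and at $\pm i$, respectively. Together with their intersections they form the seven hypotheses of [24]. The HEGY regression is

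$$(1-L^4)Y_\tau=\sum_{j=1}^4\hat\pi_jY_{j,\tau-1}+\sum_{l=1}^k\hat\phi_l(1-L^4)Y_{\tau-l}+\hat\zeta_\tau, \tag{5.1}$$

where

$$\begin{aligned}
Y_{1,\tau}&=(1+L)(1+L^2)Y_\tau, & Y_{2,\tau}&=-(1-L)(1+L^2)Y_\tau,\\
Y_{3,\tau}&=-L(1-L^2)Y_\tau, & Y_{4,\tau}&=-(1-L^2)Y_\tau.
\end{aligned}$$

The tests reject when $t_1$ or $t_2$ is below a fixed negative critical value, or when $F_{1,2}$, $F_{3,4}$, $F_{1,3,4}$, $F_{2,3,4}$ or $F_{1,2,3,4}$ is above a fixed positive one.

**Assumption 1.** $V_\tau=\sum_{j\ge0}\theta_{j,\tau}\epsilon_{\tau-j}$, where $\theta_{j,\tau}$ has period four in $\tau$ and decays geometrically in $j$. The $\epsilon_\tau$ are iid with mean zero, unit variance and finite fourth moment. For some $c>0$, all finite linear combinations satisfy $\operatorname{Var}(\sum x_\tau V_\tau)\ge c\sum x_\tau^2$.

**Assumption 2.** Either $k\ge0$ is fixed, or $k\to\infty$ with $k=o(n^{1/3})$.

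Assumption 1 covers causal and invertible periodic ARMA noise, including seasonally heteroscedastic white noise. Assumption 2 covers both the unaugmented test ($k=0$) and the augmented test.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold. Let $\max_jr_j<1$, so that all seven null hypotheses are false throughout $\mathcal A(r)$.*

*(a) If $\sum_j\arctan r_j<\pi/4$, then for every quarterly model in $\mathcal A(r)$ the power of all seven tests tends to one. The same holds for every stable quarterly model, and in particular for (4.1) with $R\le a/2$ and $b<1$.*

*(b) If $\sum_j\arctan r_j\ge\pi/4$, there is a quarterly model in $\mathcal A(r)$ such that $\liminf_n\Pr(F_{3,4}<c)>0$ for every $c>0$.*

*(c) If $\sum_j\arctan r_j>\pi/4$, there is a quarterly model in $\mathcal A(r)$ such that, for every $c>0$,*

$$\liminf_{n\to\infty}\Pr(\text{all seven statistics have absolute value below }c)>0.$$

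**Remark 5.1.** Consistency is conjectured in Remarks 3.7 and 4.7 of [24] for filters of order four. When the filters have no zeros on the unit circle and stability is added as an assumption, part (a) confirms the conjecture under Assumption 1. Its proof follows the route through Berk [2] suggested there.

The condition on the frozen roots does not supply stability. Under a common bound, consistency over the whole class requires all zeros to have modulus greater than $\cot(\pi/16)\approx5.03$.

**Remark 5.2.** The models in (b) and (c) are periodically integrated. The failure of HEGY tests to reject for periodically integrated series was studied by del Barrio Castro and Osborn [6]. The new point is the exact location of the first such models in terms of the frozen roots. The required limit theory is included in the Appendix for completeness.

## 6. Conclusion

The roots of the individual seasons control a periodic autoregression within limits that can be stated exactly. If only their moduli are known, the limit is the arctangent inequality (1.2). If one root is known to be real and dominant, the limit is $R\le a/2$. Beyond these limits, the season-by-season roots can misrepresent the stochastic trends of the series, so the annual roots of a fitted model should be inspected along with the HEGY statistics.

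Three questions remain open. We have not found the sharp threshold for a fixed odd period in Theorem 3.1, or for a fixed period in Theorem 4.1. Theorem 5.1 does not cover bootstrap critical values.

---

# Appendix

Throughout the appendix, $\sigma$ denotes a vertex of the cube $\{-1,1\}^p$, and

$$P_\sigma(z)=\prod_{j=1}^p(1+\sigma_jr_jz).$$

A *chain* is a path $\sigma^0,\dots,\sigma^p$ from the bottom vertex $(-1,\dots,-1)$ to the top vertex $(1,\dots,1)$ that changes one sign at each step. Every vertex lies on a chain.

When working along a given chain, we relabel the coordinates so that step $j$ changes coordinate $j$. This does not affect $P$ or the $\varrho_m$. Put

$$W_j(z)=\prod_{l<j}(1+r_lz)\prod_{l>j}(1-r_lz),$$

so that $P_{\sigma^{j-1}}=(1-r_jz)W_j$ and $P_{\sigma^j}=(1+r_jz)W_j$. For a real sequence $y$, let

$$x_\tau(\sigma)=P_\sigma(L)y_\tau,\qquad w_{j,\tau}=W_j(L)y_\tau.$$

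Then

$$\frac{x_\tau(\sigma^j)+x_\tau(\sigma^{j-1})}{2}=w_{j,\tau},\qquad\frac{x_\tau(\sigma^j)-x_\tau(\sigma^{j-1})}{2}=r_jw_{j,\tau-1}. \tag{A.1}$$

## Appendix A. Proof of Theorem 3.1

**Lemma 1.** *Every $\alpha\in\mathcal A(r)$ is a convex combination of the $P_\sigma$. If $\alpha(L)y_\tau=0$, there is a chain on which $\min x_\tau\le0\le\max x_\tau$.*

*Proof.* A conjugate pair of modulus $\rho$ contributes a factor $1-2\rho\cos\varphi\,z+\rho^2z^2$. This is a convex combination of $(1+\rho z)^2$ and $(1-\rho z)^2$, which obey the same root bounds. A real factor $1-\lambda z$ with $|\lambda|\le r_j$ is a convex combination of $1+r_jz$ and $1-r_jz$. Multiplying out proves the first claim.

If $\alpha(L)y_\tau=0$, a weighted average of $x_\tau$ over the cube is zero. Hence $x_\tau(\sigma)x_\tau(\sigma^0)\le0$ at some vertex $\sigma$. Take a chain through that vertex. ∎

**Lemma 2.** *The quadratic form $H(\mathbf y_\tau)=\sum_jr_jw_{j,\tau}^2$ is positive definite and does not depend on the chain.*

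*Proof.* We have $(1+r_jz)(1+r_j\zeta)-(1-r_jz)(1-r_j\zeta)=2r_j(z+\zeta)$. Telescoping along the chain gives

$$P(z)P(\zeta)-P(-z)P(-\zeta)=2(z+\zeta)\sum_{j=1}^pr_jW_j(z)W_j(\zeta). \tag{A.2}$$

The matrix of $H$ is the coefficient array of the last sum. It is independent of the chain because the left side of (A.2) is.

It remains to show that the $W_j$ are linearly independent. Suppose $\sum_jc_jW_j=0$. Evaluating at $z=-1/r_1$ gives $c_1=0$. Divide by $1+r_1z$ and repeat. ∎

The form $H$ is Hermite's form of $P$. Its independence of the chain parallels the path independence of Duffin's discrete line integral [7].

Let $Q$ be the lower triangular matrix with $Q_{jj}=r_j$ and $Q_{jl}=2\sqrt{r_jr_l}$ for $j>l$. For real numbers $x_0,\dots,x_p$, set

$$f_j=\frac{x_j-x_{j-1}}{2\sqrt{r_j}},\qquad g_j=\frac{\sqrt{r_j}\,(x_j+x_{j-1})}{2}.$$

If $x_l=0$, summing the differences outward from $l$ gives

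$$g=\big((-Q_{11}')\oplus Q_{22}\big)f, \tag{A.3}$$

where $Q_{11}$ and $Q_{22}$ are the diagonal blocks of $Q$ of sizes $l$ and $p-l$.

**Lemma 3.** *(i) The singular values of $Q$ are $\varrho_1,\dots,\varrho_p$, and all minors of $Q$ are nonnegative.*

*(ii) If $\min_jx_j\le0\le\max_jx_j$, then $|g|\le\varrho|f|$. Equality holds only if $(x_j)$ is a multiple of $(\sin\vartheta_j)$ or of $(\cos\vartheta_j)$, where $\vartheta_j=2\sum_{l\le j}\arctan(r_l/\varrho)$.*

*Proof.* (i) Fix $m$, and define $\vartheta_j$ with $\varrho_m$ in place of $\varrho$. Then $\sin\vartheta_0=0$, and $\cos\vartheta_p=0$ by (2.2). Since $\tan((\vartheta_j-\vartheta_{j-1})/2)=r_j/\varrho_m$,

$$\begin{aligned}
\sin\vartheta_j-\sin\vartheta_{j-1}&=(r_j/\varrho_m)(\cos\vartheta_j+\cos\vartheta_{j-1}),\\
\cos\vartheta_{j-1}-\cos\vartheta_j&=(r_j/\varrho_m)(\sin\vartheta_j+\sin\vartheta_{j-1}).
\end{aligned} \tag{A.4}$$

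Let $\mathbf s$ and $\mathbf c$ be the vectors $g$ belonging to $x_j=\sin\vartheta_j$ and $x_j=\cos\vartheta_j$. Applying (A.3) with $l=0$ and with $l=p$ gives

$$Q\mathbf c=\varrho_m\mathbf s,\qquad Q'\mathbf s=\varrho_m\mathbf c.$$

The first entry of $\mathbf c$ is positive, so $\varrho_m$ is a singular value. The $p$ numbers $\varrho_m$ are distinct, so they are all the singular values.

Next, write $Q=D^{1/2}(I+N)(I-N)^{-1}D^{1/2}$, where $D=\operatorname{diag}(r_j)$ and $N$ is the lower shift matrix. Each factor is a product of bidiagonal matrices with nonnegative entries, and such matrices have nonnegative minors. The Cauchy–Binet formula gives the claim.

(ii) Suppose first that some $x_l=0$. The blocks in (A.3) have the same form as $Q$, built from subsets of the $r_j$. By (i), their norms are at most $\varrho$, and strictly smaller when $0<l<p$. For $l=0$ or $l=p$, equality requires $f$ to be a multiple of the leading singular vector. This gives the sine or the cosine profile.

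If no $x_l$ vanishes, then $x$ is a proper convex combination of $x-\min x$ and $x-\max x$. These two sequences have the same $f$ as $x$, and each has a zero entry. As $|g|^2$ is strictly convex under the addition of a constant to $x$, we get $|g|<\varrho|f|$. ∎

*Proof of Theorem 3.1.* Give the state space the norm $\sqrt H$. Write $\wedge^mA$ for the matrix of $m\times m$ minors of $A$. In orthonormal coordinates, its norm is the product of the $m$ largest singular values of $A$. We claim that

$$\|\wedge^mA(\alpha)\|\le\varrho_1\cdots\varrho_m,\qquad\alpha\in\mathcal A(r). \tag{A.5}$$

Only the first row of $A(\alpha)$ depends on $\alpha$, so $\wedge^mA(\alpha)$ is affine in $\alpha$. By Lemma 1 it suffices to take $\alpha=P_\sigma$.

Choose a chain with $\sigma=\sigma^l$. By Lemma 2, the coordinates $\sqrt{r_j}\,w_{j,\tau}$ are orthonormal. By (A.1) and (A.3), the matrix of $A(P_\sigma)$ in these coordinates is $(-Q_{11}')\oplus Q_{22}$. It has the same singular values as $Q_{11}\oplus Q_{22}$.

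Because $Q$ is block triangular, each minor of $Q_{11}\oplus Q_{22}$ is either zero or equal to the corresponding minor of $Q$. Lemma 3(i) therefore gives, entry by entry,

$$0\le\wedge^m(Q_{11}\oplus Q_{22})\le\wedge^mQ.$$

The operator norm is monotone on nonnegative matrices, and $\|\wedge^mQ\|=\varrho_1\cdots\varrho_m$. This proves (A.5).

The case $m=1$ is the first claim of (a). Part (b) follows, as in Weyl [23], because $|\nu_1\cdots\nu_m|$ is the spectral radius of $\wedge^mM$.

For the second claim of (a), let $y_h=\psi_{\tau+h,\tau}$, with $y_h=0$ for $h<0$. Then $H(\mathbf y_0)=R$, so $H(\mathbf y_h)\le R\varrho^{2h}$. For $h\ge1$, the total variation of $x_h$ along any chain is

$$2\sum_jr_j|w_{j,h-1}|\le2\sqrt{R\,H(\mathbf y_{h-1})}\le2R\varrho^{h-1}\le2\varrho^h,$$

where the last step uses (2.3). Any two vertices lie on a closed loop formed by two chains. Their values differ by at most half the variation around the loop, hence by at most $2\varrho^h$. By Lemma 1, zero lies between the extreme values of $x_h$, so $|x_h|\le2\varrho^h$ on the whole cube. The uniform average of the $P_\sigma$ is $1$, so the uniform average of $x_h$ is $y_h$. This proves (a).

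For (c), put $\zeta=i/\varrho_m$ and $y_\tau=\operatorname{Re}(P(\zeta)\zeta^{-\tau})$. By (2.2), $P(\zeta)^2$ is purely imaginary, and $y_0\ne0$. Also $P(-\zeta)=\overline{P(\zeta)}$. Hence

$$\begin{aligned}
P(L)y_\tau&=\operatorname{Re}\big(P(\zeta)^2\zeta^{-\tau}\big)=0&&\text{for even }\tau,\\
P(-L)y_\tau&=\operatorname{Re}\big(|P(\zeta)|^2\zeta^{-\tau}\big)=0&&\text{for odd }\tau.
\end{aligned}$$

Since $y_{\tau+2}=-\varrho_m^2y_\tau$, the two-step transition matrix has the $p$ distinct eigenvalues $-\varrho_m^2$. ∎

## Appendix B. Proof of Theorem 3.2

Here $\varrho=1$, so $|\nu_1|\le1$. Suppose $|\nu_1|=1$. Then there is a nonzero complex solution on $\mathbb Z$ with $y_{\tau+S}=\nu_1y_\tau$. The sequences $H(\operatorname{Re}\mathbf y_\tau)$ and $H(\operatorname{Im}\mathbf y_\tau)$ are nonincreasing and have a periodic sum, so both are constant. We obtain a real solution $y$ along which $H$ is a positive constant.

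Fix $\tau$. By (A.1), equality holds in Lemma 3(ii) on every chain where $\min x_\tau\le0\le\max x_\tau$. Lemma 1 supplies one such chain, so $x_\tau$ vanishes at the bottom or at the top vertex.

Suppose it vanishes at the bottom. Then every chain qualifies, and on each chain $x_\tau$ equals its value at the top times $(\sin\vartheta_j)$. The value at the top is nonzero because $H>0$. Since $0=\vartheta_0<\dots<\vartheta_p=\pi/2$, the function $x_\tau$ has one strict sign away from the bottom. As $\alpha_\tau(L)y_\tau=0$, the convex combination in Lemma 1 puts all its weight on the bottom vertex. Thus $\alpha_\tau(z)=P(-z)$.

Along a fixed chain, (A.1) and (A.4) then show that $|w_{j,\tau}|$ increases strictly in $j$, while $|w_{j,\tau-1}|$ decreases strictly. If instead $x_\tau$ vanishes at the top, then $\alpha_\tau=P$ and the two monotonicities are reversed.

Since $p\ge2$, the same case cannot occur at two consecutive dates. Hence the filters alternate. The remaining statements follow from the proof of Theorem 3.1(c), where now $\zeta=i$ and $P(i)$ has argument $\pi/4$. ∎

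## Appendix C. Proof of Theorem 3.3

Call the indices $j\le d$ outer and the others inner. Put $q_j^\pm(z)=z\mp r_j$ for outer $j$, and $q_j^\pm(z)=1\pm r_jz$ for inner $j$. In this proof, let

$$P_\sigma=\prod_jq_j^{\sigma_j},\qquad W_j=\prod_{l<j}q_l^+\prod_{l>j}q_l^-,$$

where the second formula uses the order of a given chain.

The outer part of any $\alpha\in\mathcal A_d(r)$ is a real multiple of $\prod(z-1/\lambda_j)$. Apply Lemma 1 to the reversal of this polynomial and to the inner part. It follows that $\alpha$ is a nonzero multiple of a convex combination of the $P_\sigma$. Hence the second claim of Lemma 1 remains true.

For inner $j$, (A.1) is unchanged. For outer $j$, its two right sides become $w_{j,\tau-1}$ and $-r_jw_{j,\tau}$. Moreover,

$$(z-r_j)(\zeta-r_j)-(z+r_j)(\zeta+r_j)=-2r_j(z+\zeta).$$

The telescoping in Lemma 2 therefore shows that

$$H(\mathbf y_\tau)=\sum_{j\text{ inner}}r_jw_{j,\tau}^2-\sum_{j\text{ outer}}r_jw_{j,\tau}^2$$

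does not depend on the chain. Because all $r_j<1$, no $q_j^+$ shares a zero with any $q_l^-$. The $W_j$ are thus linearly independent as before, and $H$ has $p-d$ positive and $d$ negative squares.

Assume (1.2), and let $\alpha_\tau(L)y_\tau=0$. Apply Lemma 3(ii) to $x_\tau$ on the chain given by Lemma 1. This yields

$$H(\mathbf y_\tau)-H(\mathbf y_{\tau-1})=|g|^2-|f|^2\le-(1-\varrho^2)|f|^2.$$

If $f=0$, then $g=0$ as well, so all $w_{j,\tau-1}=0$ and $\mathbf y_{\tau-1}=0$. Hence $M'HM-H$ is negative definite.

An eigenvector $v$ of $M$ with eigenvalue of modulus one would satisfy $v^*(M'HM-H)v=0$, so there is none. Iterating $M$ forward shows that $H$ is positive definite on the invariant subspace of the roots inside the circle. Iterating backward shows that $H$ is negative definite on that of the roots outside. The dimensions of these subspaces are thus at most $p-d$ and $d$. They sum to $p$, so both bounds are attained.

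If (1.2) fails, shrink the $r_j$ until $\sum_j\arctan r_j=\pi/4$. Let $\xi=\prod_j(1+ir_j)$, so that $\xi^2$ is purely imaginary. At $z=i$, the top and bottom polynomials take the values $i^d\xi$ and $i^d\bar\xi$. The nonzero sequence $y_\tau=\operatorname{Re}(\xi\,i^{-d-\tau})$ is annihilated by the first at even dates and by the second at odd dates. Dividing each polynomial by its constant term gives a model in $\mathcal A_d(r)$ with a solution satisfying $y_{\tau+2}=-y_\tau$. ∎

## Appendix D. Proof of Theorem 4.1

**Lemma 4.** *Let $\alpha_\tau(z)=(1-\lambda_\tau z)\phi_\tau(z)$ with $\phi_\tau\in\mathcal A(r)$ and $\lambda_\tau\ge2R$. Then the impulse responses are nonnegative and nondecreasing in each $\lambda_u$.*

*Proof.* Place the impulse at date zero and call the response $y$. We show by induction that $x_h(\sigma)=P_\sigma(L)y_h$ is nonnegative and nondecreasing in every coordinate of $\sigma$. This is true for $x_0\equiv1$.

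Suppose it holds for $x_{h-1}$. By (A.1),

$$x_h(\sigma^j)-x_h(\sigma^{j-1})=r_j\big(x_{h-1}(\sigma^j)+x_{h-1}(\sigma^{j-1})\big), \tag{D.1}$$

so $x_h$ is nondecreasing. The recursion reads $\phi_h(L)y_h=\lambda_h\phi_h(L)y_{h-1}$. By Lemma 1, some vertex $\sigma$ therefore has $x_h(\sigma)\ge\lambda_hx_{h-1}(\sigma)$. Sum (D.1) along a chain from the bottom to $\sigma$, and use the monotonicity of $x_{h-1}$. This gives

$$x_h(\sigma^0)\ge x_h(\sigma)-2R\,x_{h-1}(\sigma)\ge(\lambda_h-2R)\,x_{h-1}(\sigma)\ge0,$$

which completes the induction. Averaging over the cube shows that $y_h\ge0$ and $\phi_h(L)y_{h-1}\ge0$.

Now let $\tilde\lambda_u\ge\lambda_u$ for all $u$, with the same $\phi_u$, and let $\tilde\psi$ denote the corresponding responses. For $u\ge1$ we have $\tilde\alpha_u(L)y_u=-(\tilde\lambda_u-\lambda_u)\phi_u(L)y_{u-1}$. Hence

$$y_h=\tilde\psi_{h,0}-\sum_{u=1}^h\tilde\psi_{h,u}(\tilde\lambda_u-\lambda_u)\,\phi_u(L)y_{u-1}\le\tilde\psi_{h,0}.\qquad\blacksquare$$

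*Proof of part (a).* Let $\psi^\phi$ denote the responses of the filters $\phi_\tau$. When $\lambda_\tau\equiv c$, the response of (4.1) is

$$y^{(c)}_h=\sum_{t=0}^hc^{h-t}\psi^\phi_{t,0}.$$

Lemma 4 gives $y^{(a)}\le y\le y^{(b)}$. By (2.3), $\varrho/b\le2/\pi$. Theorem 3.1(a) then yields

$$y_h^{(b)}\le\frac{2b^h}{1-2/\pi}\le6b^h.$$

For the lower bound, write $y^{(a)}=(1-aL)^{-1}(1-2RL)\,y^{(2R)}$. This filter has the nonnegative coefficients $1$ and $(a-2R)a^{h-1}$, $h\ge1$. By Lemma 4, $y^{(2R)}$ is nonnegative, and it starts at one. Hence $y_h^{(a)}\ge(1-2R/a)a^h$.

For $R<a/2$, the bounds on $|\nu_1|$ follow from (2.1). For $R=a/2$, replace $\phi_\tau(z)$ by $\phi_\tau(\kappa z)$ and let $\kappa\uparrow1$. ∎

*Proof of part (b).* Rescale $z$ so that the endpoint in question, $a$ or $b$, becomes $1$. Then $R>1/2$. After shrinking the $r_j$ if necessary, we may also assume (1.2), because it holds whenever $R<\pi/4$.

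Let $\phi_\tau$ and $c_\tau>0$ have period $S$, and put $\lambda_\tau=1+\eta c_\tau$. At $\eta=0$, the annual roots are $1$ and those of the stable filters $\phi_\tau$. The root $1$ is therefore simple. It continues to a smooth real root $\nu(\eta)$, which has the largest modulus for small $|\eta|$. There is a corresponding solution $y(\eta)$, smooth in $\eta$, with $y_{\tau+S}=\nu y_\tau$ and $y(0)\equiv1$.

Differentiating at $\eta=0$ gives

$$\phi_\tau(L)(1-L)\dot y_\tau=c_\tau\phi_\tau(1),\qquad\dot y_{\tau+S}-\dot y_\tau=\nu'(0).$$

Thus $(1-L)\dot y_\tau$ is periodic, and by stability it equals $\sum_{u\le\tau}\psi^\phi_{\tau,u}c_u\phi_u(1)$. Summing over one period, we get

$$\nu'(0)=\sum_{u=0}^{S-1}c_u\phi_u(1)\Lambda_u,\qquad\Lambda_u=\sum_{h\ge0}\psi^\phi_{u+h,u}. \tag{D.2}$$

Here $\phi_u(1)>0$, since all $r_j<1$.

Take $\phi_\tau(z)=P(z)$ for $\tau\equiv1\pmod S$, and $\phi_\tau(z)=P(-z)$ otherwise. For $h\le S$, the response $\psi^\phi_{h,0}$ is the coefficient of $z^h$ in $(1-2Rz)/P(-z)$. The later responses are bounded by $2\varrho^h$. Hence, as $S\to\infty$,

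$$\Lambda_0\to\frac{1-2R}{P(-1)}<0.$$

For large $S$, choose $c_0=1$ and the other $c_u$ small, so that $\nu'(0)<0$ by (D.2). A small $\eta>0$ makes all $\lambda_\tau>1$ and $\nu<1$. A small $\eta<0$ makes all $\lambda_\tau<1$ and $\nu>1$. These are the two claims. ∎

For $S=4$ and $p=1$, the same filters give $\Lambda_0=(1-r_1-r_1^2-r_1^3)/(1+r_1^4)$. This is negative for $r_1\ge0.55$, as stated in Remark 4.2.

## Appendix E. Proof of Theorem 5.1

**Step 1: the models.** Under (a), the model is stable by Theorem 3.1, by Theorem 4.1, or by assumption. Put $\Omega=\emptyset$.

Under (b), choose $u_0\in(0,1]$ with $\sum_j\arctan(u_0r_j)=\pi/4$, and take $\alpha_\tau(z)=P((-1)^\tau u_0z)$. By Theorem 3.1(c), the annual root $1$ is simple and all the others lie inside the circle. The corresponding solution $v^0$ repeats $(1,1,-1,-1)$ from $\tau=0$. Put $v=v^0$ and $\Omega=\{\pm i\}$.

Under (c), $u_0<1$. For each $\tau$,

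$$P((-1)^\tau uL)v^0_\tau=\pm\sqrt2\,|P(iu)|\sin\Big(\frac\pi4-\sum_j\arctan(ur_j)\Big),$$

which has a simple zero at $u=u_0$. Choose a real sequence $v$ of period four, close to $v^0$, whose four Fourier coefficients are all nonzero. The implicit function theorem gives numbers $\tilde u_\tau<1$, of period four and close to $u_0$, such that $\alpha_\tau(z)=P((-1)^\tau\tilde u_\tau z)$ annihilates $v$. By continuity, the annual root $1$ is still simple and the others remain inside the circle. Put $\Omega=\{\pm1,\pm i\}$.

In (b) and (c) we have $v_\tau=\sum_{\omega\in\Omega}\hat v_\omega\omega^\tau$, with all $\hat v_\omega\ne0$.

**Step 2: the filtered series.** Let $\delta(z)=\prod_{\omega\in\Omega}(1-\omega z)$ and $U_\tau=\delta(L)Y_\tau$. In (b) and (c), the spectral decomposition of $M$ gives

$$\psi_{\tau,u}=v_\tau\gamma_u+O(\rho^{\tau-u})$$

for some $\rho<1$. The sequence $\gamma$ is periodic, and it is not identically zero by (2.1). Also $\delta(L)v=0$. In all three cases, $U$ is therefore a periodic linear process with geometrically decaying weights, apart from a geometrically decaying transient.

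For $\omega\in\Omega$, let $\delta_\omega(z)=\delta(z)/(1-\omega z)$ and

$$Z_{\omega,\tau}=\sum_{u=1}^\tau\bar\omega^uU_u=\bar\omega^\tau\delta_\omega(L)Y_\tau.$$

This equals $\delta_\omega(\bar\omega)\hat v_\omega\sum_{u=1}^\tau\gamma_uV_u$ plus a term bounded in $L^4$. By Assumption 1 and the functional central limit theorem, jointly in $\omega$,

$$n^{-1/2}Z_{\omega,\lfloor n\cdot\rfloor}\Rightarrow\kappa_\omega B(\cdot),\qquad\kappa_\omega\ne0, \tag{E.1}$$

for a single real standard Brownian motion $B$.

The season-averaged autocovariances of $U$ have a continuous spectral density. Up to the factor $2\pi$, it is

$$\tilde f(z)=\lim_n n^{-1}E\Big|\sum_{\tau\le n}\bar z^\tau U_\tau\Big|^2,\qquad|z|=1.$$

The filters $\alpha_\tau$ define a bounded operator on $\ell^2$, so Assumption 1 gives $\operatorname{Var}(\sum x_\tau Y_\tau)\ge c'\sum|x_\tau|^2$. Hence $\tilde f(z)\ge c'|\delta(\bar z)|^2$. Moreover $\tilde f(\omega)=|\kappa_\omega|^2>0$ for $\omega\in\Omega$. Thus $\tilde f$ is bounded away from zero.

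**Step 3: the pooled autoregression.** Let $K=k+4-|\Omega|$. Let $\hat\beta(z)$ be the prediction error polynomial from the least squares regression of $U_\tau$ on $K$ of its own lags. Let $\beta_K$ be its population counterpart for the density $\tilde f$.

The sample autocovariances have $L^2$ errors of order $n^{-1/2}$, uniformly over the lags involved. The population covariance matrices have eigenvalues bounded above and away from zero. It follows that

$$\|\hat\beta-\beta_K\|_2=O_p(K/\sqrt n),\qquad\|\hat\beta-\beta_K\|_1=o_p(1). \tag{E.2}$$

If $k$ is fixed, put $\beta=\beta_K$. Otherwise let $\beta$ be the infinite-order prediction error filter. For a positive spectral density with summable autocovariances, Baxter's inequality [1] gives $\|\beta_K-\beta\|_1\to0$. In both cases $\beta$ has no zeros in the closed unit disc, and the residual variance converges to a positive constant.

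**Step 4: part (a).** Here $U=Y$, and (5.1) is a reparametrization of the regression in Step 3, with

$$\hat\beta(1)=-4\hat\pi_1,\qquad\hat\beta(-1)=-4\hat\pi_2,\qquad\hat\beta(i)=-2\hat\pi_3+2i\hat\pi_4.$$

By (E.2), these converge in probability to $\beta(1)>0$, $\beta(-1)>0$ and $\beta(i)\ne0$. Each $\hat\pi_j$ is an affine function of the $K$ estimated coefficients with bounded weights, so its standard error is $O_p(\sqrt{K/n})$. Therefore $t_1,t_2\to-\infty$ and $\max(|t_3|,|t_4|)\to\infty$ in probability. Each $F$-statistic is at least one quarter of the squared $t$-statistic of any coefficient that it tests. This proves (a).

**Step 5: parts (b) and (c).** Let $X_{\omega,\tau}=\omega^\tau Z_{\omega,\tau-1}$. Regression (5.1) is a reparametrization of the regression of $U_\tau$ on the $X_{\omega,\tau}$, $\omega\in\Omega$, and on $K$ lags of $U$. The statistic $F_{3,4}$ tests the exclusion of $X_{\pm i,\tau}$. In case (c) we also have $X_{1,\tau}=Y_{1,\tau-1}$ and $X_{-1,\tau}=Y_{2,\tau-1}$.

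Put $m_{\omega,j}=n^{-1}\sum_\tau\bar X_{\omega,\tau}U_{\tau-j}$. These are quadratic forms in the innovations with bounded trace and bounded Frobenius norm. They are therefore bounded in $L^2$, uniformly in $j$.

For a stationary vector linear process with geometric weights and iid innovations with four moments, the normalized cross products of partial sums and lagged values converge to $\int\mathbf B\,d\mathbf B'$ plus a constant. The convergence is joint with that of the partial sums to the Brownian motion $\mathbf B$ [12, Proposition 18.1]. Apply this to the annual vectors of $U$ and use (E.1). For each fixed $j$,

$$m_{\omega,j}\Rightarrow\bar\omega^j|\kappa_\omega|^2\int_0^1B\,dB+\text{constant}.$$

Now partial out the lags of $U$. The normalized cross product of $X_\omega$ with the response is $\sum_j\hat\beta_jm_{\omega,j}$. By (E.2), replacing $\hat\beta$ with $\beta_K$ changes it by $O_p(K^{3/2}/\sqrt n)=o_p(1)$. The $\ell^1$ convergence of $\beta_K$ then gives, jointly in $\omega$,

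$$\sum_j\hat\beta_jm_{\omega,j}\Rightarrow C_\omega\int_0^1B\,dB+C_\omega'$$

for some constants $C_\omega$ and $C'_\omega$. Jointly with this,

$$n^{-2}\sum_\tau\bar X_{\omega,\tau}X_{\omega',\tau}\Rightarrow\mathbf 1\{\omega=\omega'\}\,|\kappa_\omega|^2\int_0^1B^2.$$

Partialling out the lags changes these entries by $O_p(K/n)$. Including the $X_\omega$ changes the residual variance by $o_p(1)$.

Hence $F_{3,4}$ in case (b), and all seven statistics in case (c), converge jointly in distribution. Since $\int B\,dB=(B(1)^2-1)/2$, the limits of $|t_j|$ and $\sqrt F$ are at most

$$C\,\frac{1+B(1)^2}{\big(\int_0^1B^2\big)^{1/2}}$$

for a constant $C$. Brownian motion stays near any given continuous path from zero with positive probability. Taking a path that ends at zero and has a large $L^2$ norm shows that this bound is below any prescribed positive number with positive probability. The portmanteau theorem gives (b) and (c). ∎
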